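# Likelihood-Free Temperature Sampling without the Binomial Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao et al. (2025) show that a two-stage rejection algorithm turns a black-box sampler for a discrete distribution $P$ into an exact sampler for the distribution proportional to $P^{1/T}$, for every $T\in(0,1)$. Their proof, like the earlier analysis of Mendo (2019), computes the coefficients of a power series and then appeals to the generalized binomial theorem. We give a proof that needs neither step. We write down the probabilities of acceptance and rejection, leave their coefficients unevaluated, and differentiate once. A second proof replaces power series by races between exponential clocks. The expected cost of the algorithm follows directly, and a short coupling recovers the consistency of its batch approximation with an explicit rate.

## 1 Introduction

Temperature is the standard control for trading diversity against accuracy in a language model. It is easy to apply when the model reports its probabilities. The Continuous Autoregressive Language Models of Shao et al. (2025), however, supply only samples. The main theorem of that paper, its Theorem 1, states that samples are enough: an explicit rejection algorithm realizes every temperature in $(0,1)$ exactly.

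The difficulty lies in one loop, due to Mendo (2019), which must turn a coin of unknown bias $p$ into a coin of bias $p^\alpha$. Shao et al. express its acceptance probability as a series, convert the coefficients into generalized binomial coefficients, and quote Newton's expansion. Mendo uses the same expansion for the rejection probability. In both cases the quoted expansion is the required identity in different notation, so it carries the substance of the proof.

In this work, we observe that neither series has to be evaluated. Placed side by side, they determine the answer. The paper is organized as follows:

- **Exactness (Section 2.1):** We prove the main theorem, for the same algorithm and all $T\in(0,1)$, without computing a coefficient or quoting an expansion.
- **Expected Cost (Section 2.2):** We obtain the cost formula of Shao et al. from the same two series.
- **Batch Approximation (Section 2.3):** We deduce their consistency theorem from exactness and a union bound.

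## 2 Likelihood-Free Temperature Sampling

### 2.1 Exact Sampling

Let $P$ be a distribution on a finite or countable set, and let $S$ be a sampler whose calls return independent draws from $P$. For $T\in(0,1)$, write

$$
n=\lfloor 1/T\rfloor,\qquad \alpha=1/T-n,\qquad Z_T=\sum_x P(x)^{1/T}.
$$

Then $n\ge1$, $0\le\alpha<1$ and $0<Z_T\le1$.

> **Algorithm 1** (Shao et al., 2025). Repeat the following trial, with fresh randomness, until a value is returned.
>
> **Stage 1.** Call $S$ a total of $n$ times. If the results are not all equal, reject the trial. Otherwise let $x^*$ be their common value. If $\alpha=0$, return $x^*$.
>
> **Stage 2.** In rounds $i=1,2,\dots$, call $S$ once. If the result is $x^*$ (a *hit*), accept and return $x^*$. Otherwise (a *miss*), draw $u_i$ uniformly from $(0,1)$. Reject the trial if $u_i<\alpha/i$, and go to the next round if not.

Stage 1 produces the candidate $x$ with probability $p^n$, where $p=P(x)$. It remains to see why Stage 2 accepts with probability $A(p)=p^\alpha$.

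The reason is the threshold $\alpha/i$. Rejection in round $i$ takes $i$ misses, so its probability contains the factor $(1-p)^i$. Differentiating in $p$ brings down a factor $i$, which cancels the $1/i$. Up to sign, what remains is $\alpha$ times the probability of reaching round $i$. Acceptance in that round has $p$ times the probability of reaching it. Summing over the rounds gives $A'=\alpha A/p$, which is the equation of $p^\alpha$.

**Theorem 1** (Shao et al., 2025). *For every $P$ and every $T\in(0,1)$, Algorithm 1 halts almost surely and returns $x$ with probability*

$$
P_T(x)=\frac{P(x)^{1/T}}{Z_T}.
$$

The full proof is in Appendix A.1. It uses two facts from calculus: a power series can be differentiated term by term, and a function with zero derivative on an interval is constant. Appendix A.2 gives an independent proof, which is a little longer but uses neither fact.

### 2.2 Expected Cost

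Each round of Stage 2 costs one call and accepts with probability $p$. The expected number of calls in this stage is therefore $A(p)/p$, and the total cost follows.

**Theorem 2** (Shao et al., 2025). *The number $N_{\mathrm{total}}$ of calls to $S$ made by Algorithm 1 satisfies*

$$
\mathbb E[N_{\mathrm{total}}]=\frac{n+\mathbb I(\alpha>0)\sum_xP(x)^{1/T-1}}{Z_T}.
$$

Both sides may be infinite when $P$ has infinite support. The proof is in Appendix A.3.

### 2.3 Batch Approximation

For $T=1/n$, Shao et al. also propose an approximate sampler with a fixed budget.

> **Algorithm 2** (Shao et al., 2025). Draw $N\ge n$ samples, and let $C_x$ be the number equal to $x$. Set $m=\min(n,\max_xC_x)$. Return $x$ with probability proportional to $\binom{C_x}{m}$.

When $m=n$, this amounts to running Algorithm 1 on random $n$-element subsets of the batch. The subsets behave like fresh samples until two of them overlap, which is unlikely to happen early if $N$ is large.

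**Theorem 3.** *For $T=1/n$, the output law $P_{\mathrm{alg}}(\cdot\,;N)$ of Algorithm 2 satisfies*

$$
d_{\mathrm{TV}}\big(P_{\mathrm{alg}}(\cdot\,;N),P_T\big)\le\frac{n^2(1-Z_T)}{N Z_T^2}.
$$

*In particular, $P_{\mathrm{alg}}(x;N)\to P_T(x)$ for every $x$ as $N\to\infty$.*

The last assertion is Theorem 3 of Shao et al., who prove it through the law of large numbers, continuous mapping and bounded convergence. Our proof is in Appendix A.4.

## 3 Related Work

**Bernoulli Factories.** Keane and O'Brien (1994) characterized the functions $f$ for which a $p$-coin can simulate an $f(p)$-coin. Wästlund (1999) gave a construction for $\sqrt p$. Mendo (2019) generalized it to a class of power series, and Stage 2 is his algorithm for $p^\alpha$. His analysis and that of Shao et al. are the closest earlier proofs. The first sum in our Equation (1) appears in Shao et al., and the second in Mendo, who also proves that the expected number of flips is $f(p)/p$. More recently, Yan et al. (2026) gave a sampler for integer exponents that is much faster on diffuse distributions. They rely on Mendo's factory for the fractional part.

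**The Binomial Series.** The textbook proof of Newton's expansion establishes convergence, applies the identities $\binom ak=\binom{a-1}k+\binom{a-1}{k-1}$ and $k\binom ak=a\binom{a-1}{k-1}$ to obtain a differential equation, and then shows that a ratio is constant. Appendix A.1 borrows this classical use of a differential equation. The simplification is that the algorithm supplies the equation directly, because acceptance and rejection are complementary events. This removes the product formula for the coefficients, its conversion to binomial form, and both binomial identities. The earlier proofs are short once Newton's expansion is granted, and ours is as short without it.

**The Sibuya Distribution.** The first index $i$ with $u_i<\alpha/i$ has the Sibuya distribution, whose generating function $1-(1-z)^\alpha$ is well known (Sibuya, 1979; Devroye, 1993). Kozubowski and Podgórski (2018) interpret fractional powers of distribution functions through maxima and minima of a random number of terms. The identity derived in Appendix A.2 is of this kind and is not new. That derivation uses the representation of exponential order statistics due to Rényi (1953), together with the standard construction of birth processes from competing clocks. We have not seen either of our arguments used for this algorithm, but their ingredients are classical.

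## 4 Conclusion and Future Work

The exactness of likelihood-free temperature sampling comes down to one cancellation, between the exponent in $(1-p)^i$ and the denominator of $\alpha/i$. The cost formula and the consistency of the batch method then follow with little further work. Our batch bound counts every overlap between subsets as a failure, and it would be useful to determine the sharp dependence of the error on $Z_T$.

## A Proofs

We regard the variables $u_1,u_2,\dots$ of each trial as drawn in advance, independently of the calls to $S$.

### A.1 Proof of Theorem 1

**Theorem 1.** *Algorithm 1 halts almost surely and returns $x$ with probability $P(x)^{1/T}/Z_T$.*

*Proof.* **Stage 2.** Suppose $\alpha>0$. Let $A(p)$ be the probability that Stage 2 accepts when each call hits with probability $p\in(0,1]$. Let $c_i$ be the probability that $u_j\ge\alpha/j$ for all $j<i$, which does not depend on $p$.

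Round $i$ is reached with probability $c_i(1-p)^{i-1}$. This tends to zero, so the stage almost surely accepts or rejects. Summing over the round in which it does so,

$$
A(p)=p\sum_{i\ge1}c_i(1-p)^{i-1},
\qquad
1-A(p)=\sum_{i\ge1}\frac{\alpha}{i}\,c_i(1-p)^{i}.
\tag{1}
$$

The second sum is a power series in $1-p$ with coefficients in $[0,1]$, so it can be differentiated term by term for $|1-p|<1$. Comparing the result with the first sum gives

$$
A'(p)=\alpha\sum_{i\ge1}c_i(1-p)^{i-1}=\frac{\alpha A(p)}{p}.
$$

Thus $p^{-\alpha}A(p)$ has zero derivative on $(0,1]$. Since $A(1)=1$, we get $A(p)=p^\alpha$.

**Output distribution.** Whether or not $\alpha=0$, one trial returns $x$ with probability $P(x)^{n+\alpha}=P(x)^{1/T}$, and is rejected with probability $1-Z_T$. The probability $\pi(x)$ that the algorithm returns $x$ therefore satisfies

$$
\pi(x)=P(x)^{1/T}+(1-Z_T)\,\pi(x).
$$

Hence $\pi(x)=P(x)^{1/T}/Z_T$. These probabilities sum to one, so the algorithm halts almost surely. ∎

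### A.2 A Second Proof of Theorem 1

*Proof.* We derive $A(p)=p^\alpha$ again, for $0<\alpha<1$ and $0<p\le1$. The output distribution then follows as above.

**Races.** A *clock of rate* $\lambda$ rings after an exponential time of rate $\lambda$. Let independent clocks have ringing times $\xi_j$ and rates $\lambda_j$ with sum $\Lambda$. For $s\ge0$ and $r_l\ge0$, integrating over $\xi_j$ gives

$$
\Pr\big(\xi_j>s,\ \xi_l>\xi_j+r_l\text{ for all }l\ne j\big)
=\frac{\lambda_j}{\Lambda}\cdot e^{-\Lambda s}\cdot\prod_{l\ne j}e^{-\lambda_lr_l}.
$$

So clock $j$ rings first, or *wins*, with probability $\lambda_j/\Lambda$. The duration of the race is exponential of rate $\Lambda$, independently of the winner. Given the winner and the duration, the other clocks continue as fresh independent clocks with their original rates.

**Rejection as a time limit.** Let $R$ be the first $i$ with $u_i<\alpha/i$. It is finite almost surely because the $u_i$ are independent and $\sum_i\alpha/i=\infty$. Stage 2 rejects exactly when its first $R$ calls all miss, so $1-A(p)=\mathbb E[(1-p)^R]$.

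Put $t=-\log p$. Let $D_1,D_2,\dots$ be exponential variables of rates $1,2,\dots$, independent of each other and of $R$. If $k$ clocks of rate one start together, all have rung by time $t$ with probability $(1-p)^k$. The successive waits for a ring are independent exponentials of rates $k,k-1,\dots,1$. Hence $(1-p)^k=\Pr(D_1+\dots+D_k\le t)$, and

$$
1-A(p)=\Pr(D_1+\dots+D_R\le t).
\tag{2}
$$

**A single clock.** Start a clock of rate $\alpha$ and race it against a clock of rate $1-\alpha$. If it loses, let it run on against a fresh clock of rate $2-\alpha$, then $3-\alpha$, and so on until it wins.

Given the earlier races, race $i$, if it takes place, lasts an exponential time of rate $i$. Independently of that duration, the original clock wins it with probability $\alpha/i$. The number of races and their durations therefore have the joint law of $(R;D_1,\dots,D_R)$. The durations add up to the ringing time of the original clock, so (2) gives

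$$
1-A(p)=1-e^{-\alpha t}=1-p^\alpha. \qquad ∎
$$

### A.3 Proof of Theorem 2

**Theorem 2.** *Algorithm 1 makes $\big(n+\mathbb I(\alpha>0)\sum_xP(x)^{1/T-1}\big)/Z_T$ calls in expectation.*

*Proof.* **One trial.** The expected number of calls in Stage 2 is the sum of the probabilities of reaching its rounds. By (1), this equals $A(p)/p=p^{\alpha-1}$. Stage 1 makes $n$ calls and produces the candidate $x$ with probability $P(x)^n$. One trial therefore has expected cost

$$
\mu=n+\mathbb I(\alpha>0)\sum_xP(x)^{n+\alpha-1}.
$$

**All trials.** Trial $j$ is run with probability $(1-Z_T)^{j-1}$, and this event depends only on the earlier trials. The expected total cost is $\sum_{j\ge1}(1-Z_T)^{j-1}\mu=\mu/Z_T$. ∎

### A.4 Proof of Theorem 3

**Theorem 3.** *For $T=1/n$, the output law of Algorithm 2 is within $n^2(1-Z_T)/(NZ_T^2)$ of $P_T$ in total variation.*

*Proof.* Let $I_1,I_2,\dots$ be independent uniform $n$-element subsets of $\{1,\dots,N\}$, independent of the batch. Call an $n$-element subset *constant* if the samples it indexes are all equal. We use these sets to run both algorithms together.

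**Algorithm 2.** Exactly $\binom{C_x}{n}$ subsets are constant with value $x$. If a constant subset exists, the first constant $I_j$ is uniform among all of them, so we may take its value as the output of Algorithm 2. If none exists, we run the algorithm as stated.

**Algorithm 1.** Let $J$ be the first $j$ for which $I_j$ meets an earlier set. Give trial $j$ the samples indexed by $I_j$ if $j<J$, and fresh samples otherwise. Conditionally on all the sets, these inputs are independent draws from $P$. This is therefore a valid run of Algorithm 1, and it is independent of the sets. Its output has law $P_T$ by Theorem 1, and its number of trials $G$ is geometric with success probability $Z_T$.

**Comparison.** The two outputs agree whenever $G<J$. Any two of the sets have an intersection of expected size $n^2/N$, so they meet with probability at most $n^2/N$. Conditioning on $G$ and taking a union bound over pairs,

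$$
d_{\mathrm{TV}}\big(P_{\mathrm{alg}}(\cdot\,;N),P_T\big)
\le\Pr(J\le G)
\le\frac{n^2}{N}\,\mathbb E\binom G2
=\frac{n^2(1-Z_T)}{NZ_T^2}. \qquad ∎
$$
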